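\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\FDP}{\mathrm{FDP_d}}
\newcommand{\FDR}{\mathrm{FDR_d}}
\newcommand{\Pow}{\mathrm{Power_d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}

\title{Finite-Sample Directional FDR Control for GLMs\\ without Sparsity, with Optimal Power}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
High-dimensional generalized linear models (GLMs) are often used to decide which covariates raise the response and which lower it. Existing guarantees on the directional false discovery rate (FDR) of debiased Lasso procedures are asymptotic, and they need a very sparse coefficient vector and a well-behaved design. We construct a procedure that controls the directional false discovery proportion and the directional FDR in finite samples. It needs only known bounds on the covariates, on the $\ell_1$ norm of the coefficients and on the noise tails. The design, the dimension $p$ and the number $s_0$ of nonzero coefficients are arbitrary. This guarantee costs no power to first order. For well-conditioned random designs and $s_0\to\infty$, the procedure recovers almost all signs once every subvector of the signal has squared Fisher norm above $(2+\eps)\log(p/s_0)/n$. The constant $2$ is optimal for each such design. For typical supports, this threshold is below that of coordinatewise debiased tests by the variance inflation factor, and it is attained in polynomial time. We also show that the condition $s_0\to\infty$ cannot be dropped, and we extend the error control to two samples.
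\end{abstract}

\section{Introduction}

In a regression with many more covariates than observations, a useful report lists some covariates together with the direction of their effects. An entry is wrong if the coefficient is zero or has the opposite sign. The proportion of wrong entries is the directional false discovery proportion (FDP). Its mean is the directional form of the FDR of \citet{BH}.

The usual route to controlling these quantities is to threshold the coordinates of a debiased Lasso \citep{ZZ,vdG,JM}. \citet{JJ} did this for linear models. \citet{MCL} controlled the ordinary FDR in logistic regression, and \citet{DLXL} did so in GLMs by means of mirror statistics. \citet{CGX} survey later developments. These guarantees are asymptotic, and for $p>n$ they need $s_0$ to be of smaller order than $\sqrt n$. Finite-sample guarantees are available from model-X knockoffs when the law of the covariates is known \citep{CFJL}. They are also available for the signs in a screened submodel of a Gaussian linear model \citep{BC}.

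Our starting point is Theorem 2 of \citet{CJXZ}. It states that their GLM multiple testing (GMT) procedure asymptotically controls the directional FDP and FDR in sub-Gaussian GLMs. Their conditions (C1), (C2) and (C4) concern the size of the covariates, the $\ell_1$ norm of the coefficients, and the noise and link. The other five conditions require a restricted eigenvalue, $s_0=o(n^{1/4}/\log p)$, $\log p=O(n^r)$ with $r<1/5$, weakly correlated test statistics, and a well-conditioned Fisher information $\Sigma$ with a very sparse inverse $\Theta$. Their power theorem assumes $n(\beta_j^0)^2>8\Theta_{jj}\log(p/s_0)$ on the support.

This paper makes three contributions. First, we give a different procedure for which all five of those conditions can be deleted and the conclusion holds at every sample size (Theorem \ref{thm:fdr}). In particular, all $p$ coefficients may be nonzero. Second, for well-conditioned designs and arbitrary supports, the same procedure finds almost all signals as soon as
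\begin{equation}\label{eq:signal}
\mathcal E(\beta^0):=\min_{\emptyset\ne C\subseteq\supp(\beta^0)} n\,(\beta^0_C)^T\Sigma_{CC}\,\beta^0_C\ \ge\ (2+\eps)\log(p/s_0)
\end{equation}
(Theorem \ref{thm:power}). The left side is never smaller than the minimum of $n(\beta^0_j)^2/\Theta_{jj}$ over the support. For typical supports, \eqref{eq:signal} replaces the constant $8\Theta_{jj}$ by $2/\Sigma_{jj}$. Third, no procedure can lower the constant $2$, for any of these designs (Theorem \ref{thm:lower}). The power theorem uses two conditions that are absent from \citet{CJXZ}: a fourth moment bound on the design, and $s_0\to\infty$. The second is unavoidable for a guarantee as strong as Theorem \ref{thm:fdr} (Proposition \ref{prop:few}).

Several ingredients come from earlier work. Confidence intervals that include the worst-case bias over a convex set go back to \citet{Donoho}; \citet{AKK} developed them for a linear regression coefficient under an $\ell_1$ bound. Linearizing a GLM by inverse variance weights follows \citet{GRHC}. Screening and cleaning on separate subsamples is due to \citet{WR}, and scanning connected sets of a thresholded Gram matrix is the graphlet screening of \citet{JZZ}. The boundary $2\log(p/s_0)$ is known for independent sequence models \citep{AC,ACR}. \citet{JZ} obtained it for a linear model with randomly placed positive signals and a nearly sparse covariance. What is added here is an $\ell_1$ error certificate that is valid for every GLM design, and a sampling argument that extends the boundary to all supports without any sparsity of $\Sigma$ or $\Theta$. That argument is in the spirit of Maurey's empirical method \citep{Pisier} and of graph containers \citep{KW}.

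Section 2 sets up the model and the debiased intervals. Section 3 gives the testing procedure and its theory. Section 4 treats examples. All proofs are in the Supplementary Materials.

\section{Notations, Model Settings and Debiased Intervals}

\subsection{Notations}
Write $[p]=\{1,\dots,p\}$. For a vector $v$, $\|v\|_q$ is its $\ell_q$ norm, $\|v\|_0$ is the size of its support, and $v_C$ is its restriction to $C$. For a matrix $M$, $\|M\|$ is the spectral norm, $\|M\|_\infty$ is the largest absolute entry, and $M_{CC}$ is a principal submatrix. We put $\sign(0)=0$ and $\lambda=\sqrt{\log p/n}$. Ties are broken by a fixed rule.

\subsection{Model settings}
We observe a design $X=(x_1,\dots,x_n)^T\in\R^{n\times p}$, $p\ge2$, and responses
\[
y_i=\dot b(x_i^T\beta^0)+\xi_i,\qquad i\in[n],
\]
where $b$ is known. Let $S=\supp(\beta^0)$ and $s_0=|S|$. The main example is the \emph{exponential family model}, in which $y_i$ given $x_i$ has density $\exp\{y\,x_i^T\beta^0-b(x_i^T\beta^0)\}$ with respect to a fixed measure. For i.i.d.\ covariates we write
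\[
\Sigma(\beta)=\E[\ddot b(x_1^T\beta)x_1x_1^T],\qquad \Sigma=\Sigma(\beta^0),\qquad\Theta=\Sigma^{-1}.
\]

\subsection{Regularity conditions and the debiased intervals}
Error control uses only the following two conditions. Their constants are positive and known.
\begin{itemize}
\item[(A1)] $\max_i\|x_i\|_\infty\le L$ and $\|\beta^0\|_1\le B$.
\item[(A2)] Given $X$, the $\xi_i$ are independent and $\E(e^{t\xi_i}\mid X)\le e^{\sigma^2t^2/2}$ for $|t|\le1/\sigma$. On $[-LB,LB]$, the function $\ddot b$ is $H$-Lipschitz and $h_0\le\ddot b\le h_1$.
\end{itemize}
The power analysis lets $n\to\infty$ with all constants fixed, and uses two more conditions.
\begin{itemize}
\item[(A3)] The pairs $(x_i,y_i)$ are i.i.d.\ and $\mathrm{Var}(y_i\mid x_i)=\ddot b(x_i^T\beta^0)$. For all $v\in\R^p$, $\E(x_1^Tv)^2\ge c_1\|v\|_2^2$ and $\E(x_1^Tv)^4\le c_2^2\|v\|_2^4$, where $c_1,c_2>0$.
\item[(A4)] $n\le p$, $\log p=o(n)$, $s_0\le p/2$ and $s_0\to\infty$.
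\end{itemize}

\begin{remark}
(A1) is (C1)--(C2) of \citet{CJXZ} without the i.i.d.\ requirement. (A2) corresponds to their (C4), but it allows sub-exponential noise of unspecified variance. The moment bounds in (A3) hold for sub-Gaussian designs with a well-conditioned second moment matrix.
\end{remark}

Fix a subsample $I$ of size $N$, with design $X_I$. Let $\wh\beta$ be the Lasso in constrained form: it maximizes $\sum_{i\in I}\{y_ix_i^T\beta-b(x_i^T\beta)\}$ over $\|\beta\|_1\le B$. Define the working responses
\[
z_i=x_i^T\wh\beta+\frac{y_i-\dot b(x_i^T\wh\beta)}{\ddot b(x_i^T\wh\beta)},\qquad i\in I.
\]
For $u\in\R^p$ and $\delta\in(0,1)$, put $\tau=\sqrt{\log(6p/\delta)/N}$ and $\kappa=\sigma(2/h_0+7HBL/h_0^2)$. Choose $w\in\R^I$ to minimize
\begin{equation}\label{eq:lp}
B\|N^{-1}X_I^Tw-u\|_\infty+\kappa\tau\|w\|_\infty ,
\end{equation}
which is a linear program. If $\tau>1/2$, take $w=0$ instead. Let $\rho(u,\delta)$ be the value of \eqref{eq:lp} at the chosen $w$, and let $\wh\theta(u,\delta)=w^Tz/N$. We call $[\wh\theta-\rho,\wh\theta+\rho]$ \emph{the interval for $u$ at level $\delta$}.

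\begin{theorem}\label{thm:ci}
Fix $u$ and $\delta$.
\begin{itemize}
\item[(a)] Under (A1)--(A2), $\Prob\{|\wh\theta(u,\delta)-u^T\beta^0|>\rho(u,\delta)\mid X\}\le\delta$.
\item[(b)] Under (A1)--(A3), $\Prob\{\rho(u,\delta)>C_0\|u\|_2\tau\}\le\delta$, where $C_0$ depends only on the constants in (A1)--(A3).
\end{itemize}
\end{theorem}

The penalty $\|w\|_\infty$ makes it possible to bound the nonlinear remainder for every design. The factor $\|u\|_2$ in (b) is the reason why the conservative constants do no harm. For a sign vector on $g$ coordinates, the radius is of order $\sqrt g\lambda$, whereas $g$ detectable signals contribute order $g\lambda$.

\section{Multiple Testing Procedures}

\subsection{Problem formulation}
A procedure returns a set $\wh S\subseteq[p]$ and signs $\wh{\sign}_j\in\{\pm1\}$, $j\in\wh S$. We use the criteria of \citet{JJ} and \citet{CJXZ}.

\begin{definition}
Let $\wh S_{\rm err}=\{j\in\wh S:\wh{\sign}_j\ne\sign(\beta_j^0)\}$. Then
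\[
\FDP=\frac{|\wh S_{\rm err}|}{|\wh S|\vee1},\qquad\FDR=\E\,\FDP,\qquad\Pow=\E\,\frac{|\wh S\setminus\wh S_{\rm err}|}{s_0\vee1}.
\]
\end{definition}

\subsection{The procedure for directional FDP and FDR control}
The \emph{screen-and-certify} (SC) procedure has levels $\alpha,\delta\in(0,1)$ and tuning parameters $\eta\in[1/n,1/4)$, $K\in\mathbb N$ and $\zeta>0$. Split $[n]$ into three folds $I_1,I_3,I_4$ of size $N=\lfloor\eta n\rfloor$ and a main fold $I_2$ of size $n'=n-3N$. Steps 1--3 build a candidate set $A$ and matter only for power. Step 4 gives the error control.

\medskip\noindent\textbf{SC Procedure.}

\emph{Step 1 (pilot, on $I_1$).} Compute the interval for the $j$th unit vector at level $p^{-2}$, and let $\wt\beta_j$ be its point nearest to $0$. If $\|\wt\beta\|_1>B$, reset $\wt\beta=0$.

\emph{Step 2 (scan, on $I_2$).} Compute
\[
U=\frac1{n'}\sum_{i\in I_2}x_i\{y_i-\dot b(x_i^T\wt\beta)\},\qquad
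\wh\Sigma=\frac1{n'}\sum_{i\in I_2}\ddot b(x_i^T\wt\beta)x_ix_i^T .
\]
Let $\wh{\mathcal G}$ be the graph on $[p]$ that joins $j\ne l$ when $|\wh\Sigma_{jl}|\ge\zeta/2$. Let $\mathcal C$ be the family of its connected sets with $1$ to $K$ elements. With $^+$ denoting the pseudoinverse, put
\[
Q_j=\max_{C\in\mathcal C:\,j\in C}n'\,U_C^T(\wh\Sigma_{CC})^+U_C,\qquad\chi_r=2(1+\eta)\log(p/r).
\]
Let $\wh r$ be the largest integer $r\in[1,\sqrt p]$ with $|\{j:Q_j\ge\chi_r\}|\ge r$. Set $A_1=\{j:Q_j\ge\chi_{\wh r}\}$, or $A_1=\emptyset$ if there is no such $r$.

\emph{Step 3 (search for large groups, on $I_3$).} Consider pairs $(F,\pi)$ of two types:
\begin{itemize}
\item[(i)] $F\in\mathcal C$ and $\pi=1/|\mathcal C|$;
\item[(ii)] $F=F(v):=\{j:|(\wh\Sigma v)_j|\ge\zeta/4\}$ and $\pi=(4p)^{-\|v\|_0}$, for nonzero $v\in\{0,\pm1\}^p$.
\end{itemize}
Start from $A_2=\supp(\wt\beta)$. Look for a pair and a nonzero $e\in\{0,\pm1\}^p$, supported in $F\setminus A_2$, whose interval at level $\pi3^{-|F|}/p$ lies in $[\zeta\lambda\|e\|_0,\infty)$. Add $\supp(e)$ to $A_2$, and repeat until no such $e$ remains. Let $A$ consist of $A_1$ and all indices within $\wh{\mathcal G}$-distance $K$ of $A_2$.

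\emph{Step 4 (certification, on $I_4$).} Put $g=\lfloor\log_2p\rfloor$ and partition $A$ into $\lceil|A|/g\rceil$ groups of size at most $g$. For each group $G$, with $e$ ranging over $\{\pm1\}^G$ (extended by zero), put
\[
\rho_G=\max_e\rho(e,\delta/p^2),\qquad
\check\beta_G\in\arg\min_{\gamma\in\R^G}\max_e|\wh\theta(e,\delta/p^2)-e^T\gamma| .
\]
Let $D=2\sum_G\rho_G$ and
\begin{equation}\label{eq:t0}
t_0=\inf\bigl\{t>0:\ D/t\le\alpha\,|\{j\in A:|\check\beta_j|\ge t\}|\bigr\},\qquad\inf\emptyset=\infty .
\end{equation}
Return $\wh S=\{j\in A:|\check\beta_j|\ge t_0\}$ with the signs of the $\check\beta_j$.

\medskip
The \emph{fast} SC procedure omits the pairs of type (ii). For fixed $K$ it solves polynomially many convex programs. The full procedure takes exponential time.

\medskip\noindent\textbf{Theoretical results.} The first result is our main theorem.

\begin{theorem}\label{thm:fdr}
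Assume (A1)--(A2). For every $n$, $p$, $X$, $\beta^0$ and every admissible tuning, both versions of the SC procedure satisfy
\begin{equation}\label{eq:valid}
\Prob(\FDP\le\alpha\mid X)\ge1-\delta,\qquad\FDR\le\alpha+\delta .
\end{equation}
Moreover, with conditional probability at least $1-\delta$, simultaneously for all $t>0$, at most $D/t$ indices $j\in A$ have $|\check\beta_j|\ge t$ and $\sign(\check\beta_j)\ne\sign(\beta^0_j)$.
\end{theorem}

To recover the bounds in Theorem 2 of \citet{CJXZ}, run the procedure at levels $\alpha/4$ and $\delta=\min(\alpha/4,1/p)$. Then $\FDR\le\alpha(1-\frac{s_0}{2p})$, and $\FDP\le\alpha(1-\frac{s_0}{2p})$ with probability at least $1-1/p$. The next result gives the power.

\begin{theorem}\label{thm:power}
For every $\eps\in(0,1)$ there are $\eta,K,\zeta_0,\nu>0$, depending only on $\eps$ and the constants in (A1)--(A3), with the following property. Fix $\alpha\in(0,1)$ and $\zeta\in(0,\zeta_0]$, and take $\delta=1/p$. Assume (A1)--(A4) and \eqref{eq:signal}.
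\begin{itemize}
\item[(a)] The full SC procedure has $\liminf\Pow\ge1-\eps$.
\item[(b)] So does the fast SC procedure, if there are symmetric matrices $\Gamma$ with $\|\Gamma-\Sigma\|\to0$ and
\begin{equation}\label{eq:weak}
\sum_{j,l\in S,\ j\ne l}|\Gamma_{jl}|\,\mathbf 1\{|\Gamma_{jl}|<\zeta\}\le\nu s_0 .
\end{equation}
\end{itemize}
\end{theorem}

The procedure does not use $s_0$. Condition \eqref{eq:weak} holds for every support, once $\zeta$ is small, if $\max_j\sum_l|\Gamma_{jl}|^r$ is bounded for some $r\in(0,1)$. This covers banded and autoregressive matrices.

\begin{corollary}\label{cor:one}
Fix $\alpha$, the constants in (A1)--(A3), and sequences $p=p_n$ and $s_*\to\infty$. There are tuning sequences for which the full SC procedure has $\Pow\to1$ whenever (A1)--(A4) hold, $s_0\ge s_*$, and \eqref{eq:signal} holds for some fixed $\eps>0$.
\end{corollary}

\begin{remark}[Typical supports]\label{rem:typical}
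Let $S$ be uniformly distributed among sets of size $s_0=o(\sqrt p)$. Suppose that $\|\beta^0\|_2\to0$ or that the model is linear. By Lemma \ref{lem:fisher} we may take $\Gamma=\Sigma(0)$. Its rows have bounded $\ell_2$ norm, so
\[
\E\sum_{j\ne l\in S}\Gamma_{jl}^2=O(s_0^2/p)=o(1),\qquad\E\sum_{j\ne l\in S}|\Gamma_{jl}|=O(s_0^2/\sqrt p)=o(s_0).
\]
Hence, with probability tending to one, \eqref{eq:weak} holds and $\mathcal E(\beta^0)=(1+o(1))\min_{j\in S}n\Sigma_{jj}(\beta_j^0)^2$.
\end{remark}

\begin{remark}[Comparison with GMT]\label{rem:gmt}
Cauchy--Schwarz gives $v_j^2\le\Theta_{jj}v^T\Sigma v$, so $\mathcal E(\beta^0)\ge\min_{j\in S}n(\beta^0_j)^2/\Theta_{jj}$. Thus \eqref{eq:signal} is weaker than the signal condition of \citet{CJXZ}. A sharper analysis of GMT would not remove the factor $\Theta_{jj}$. If its FDP stays below a constant less than one, it makes $O(s_0)$ rejections, so its threshold is at least $(1-o(1))\sqrt{2\log(p/s_0)}$. Its $j$th statistic is asymptotically normal with mean $\sqrt n\beta_j^0/\sqrt{\Theta_{jj}}$ and unit variance. It therefore needs $n(\beta_j^0)^2\ge(2-o(1))\Theta_{jj}\log(p/s_0)$ to detect $j$.
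\end{remark}

We now turn to lower bounds.

\begin{theorem}\label{thm:lower}
Consider the exponential family model under (A1)--(A4), with $s_0\le\sqrt p$. Fix $k\in\mathbb N$ and $\eps\in(0,1)$, with $k$ dividing $s_0$. Let $v_1,\dots,v_m$, $m\asymp p$, have disjoint supports of size $k$ and satisfy $n\,v_i^T\Sigma(0)v_i\le(2-\eps)\log(p/s_0)$. Let $\beta^0$ be the sum of $s_0/k$ of them, chosen uniformly at random, and assume that every such sum has $\ell_1$ norm at most $B$. Averaging over $\beta^0$, every procedure satisfies, for every fixed $\alpha\in(0,1)$,
\[
\Pow\le\Prob(\FDP>\alpha)+o(1)\qquad\text{and}\qquad\Pow\le\FDR+o(1).
\]
\end{theorem}

Take $k=1$, equality in the condition on $v_i$, and $s_0\le c/\lambda$ with $c$ small enough for (A1). By Remark \ref{rem:typical}, $\mathcal E(\beta^0)=(2-\eps+o_p(1))\log(p/s_0)$. So for \emph{each} design satisfying (A1) and (A3), the constant $2$ in \eqref{eq:signal} is optimal. This remains true for procedures that know $s_0$ and the law of the covariates and are only asymptotically valid.

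Finally, a bounded number of signals of order $\lambda$ cannot in general be certified.

\begin{proposition}\label{prop:few}
Consider the exponential family model. Let $X$ have independent uniform $\pm1$ entries, with $p\ge n^2$ and $\log p=o(n)$. Suppose $s_0\le k$ and $\|\beta^0\|_\infty\le C\lambda$ for constants $k,C$. There is $B_0=B_0(k,C)$ such that the following holds for $B\ge B_0$ and $\alpha<1/2$. Any procedure that satisfies the first bound in \eqref{eq:valid} throughout (A1) has $\Prob(\wh S\ne\emptyset)\le2\delta+o(1)$.
\end{proposition}

\subsection{Two-sample multiple testing}
Consider two independent samples with coefficients $\beta^{(1)}$ and $\beta^{(2)}$, and judge signs against $\beta^{(1)}-\beta^{(2)}$. Run Steps 1--3 on each sample and let $A$ be the union of the candidate sets. Compute $\check\beta^{(\ell)}$ and $D^{(\ell)}$ on sample $\ell$ as in Step 4, with $\delta/2$ in place of $\delta$. Then apply \eqref{eq:t0} with $\check\beta=\check\beta^{(1)}-\check\beta^{(2)}$ and $D=D^{(1)}+D^{(2)}$.

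\begin{theorem}\label{thm:two}
If both samples satisfy (A1)--(A2), the two-sample procedure satisfies \eqref{eq:valid}.
\end{theorem}

\section{Examples}

\subsection{Logistic and Poisson regression}
For logistic regression, (A2) holds with $\sigma=1/2$, $h_0=\ddot b(LB)$, $h_1=1/4$ and $H=1/10$. For Poisson regression, whose noise is not sub-Gaussian, it holds with $\sigma^2=2e^{LB}$, $h_0=e^{-LB}$ and $h_1=H=e^{LB}$. In both cases $L$ can be read from $X$, so $B$ is the only prior information that Theorem \ref{thm:fdr} needs.

\subsection{Correlated pairs}
Let the covariates form independent, centered, bounded pairs with unit variances and correlation $\varrho\in(0,1)$. Suppose that the model is linear or that $\|\beta^0\|_2\to0$. Measure the weakest signal by $n\ddot b(0)\min_{j\in S}(\beta_j^0)^2/\{2\log(p/s_0)\}$. The minimum of $u^2+v^2+2\varrho uv$ over $|u|,|v|\ge1$ is $2(1-\varrho)$. Theorem \ref{thm:power}(b) with $\zeta<\varrho$ and Theorem \ref{thm:lower} with $k\in\{1,2\}$ therefore give the first two rows below.
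\begin{center}
\begin{tabular}{lccc}
\hline
Critical signal level& general $\varrho$ & $\varrho=0.5$ & $\varrho=0.9$\\\hline
Fast SC, typical supports (optimal) & $1$ & $1$ & $1$\\
Fast SC, all supports (optimal) & $1/\min\{1,2(1-\varrho)\}$ & $1$ & $5$\\
GMT, necessary (Remark \ref{rem:gmt}) & $1/(1-\varrho^2)$ & $1.33$ & $5.26$\\
GMT, sufficient \citep{CJXZ} & $4/(1-\varrho^2)$ & $5.33$ & $21.05$\\\hline
\end{tabular}
\end{center}
These are asymptotic thresholds. Our bound on $D/(s_0\lambda)$ decays only like $\min(s_0,\log p)^{-1/2}$, and we make no claim about power at moderate sample sizes. We do not know whether Theorem \ref{thm:power}(a) can be achieved in polynomial time for all designs and supports.

\newpage
\appendix
\numberwithin{equation}{section}
\begin{center}{\Large Supplementary Materials}\end{center}

\section{Some useful lemmas}

\begin{lemma}[\citealp{LT}, Theorem 4.12]\label{lem:contr}
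Let $\Psi:\R_+\to\R_+$ be convex and increasing, let $\varphi_i$ be $1$-Lipschitz with $\varphi_i(0)=0$, and let $T\subset\R^N$ be bounded. For independent uniform signs $\epsilon_i$,
\[
\E\,\Psi\Bigl(\tfrac12\sup_{t\in T}\Bigl|\sum_i\epsilon_i\varphi_i(t_i)\Bigr|\Bigr)\le\E\,\Psi\Bigl(\sup_{t\in T}\Bigl|\sum_i\epsilon_it_i\Bigr|\Bigr).
\]
\end{lemma}

The next lemma is used only for Proposition \ref{prop:few}.

\begin{lemma}[a special case of \citealp{LPRT}, Theorem 4.2]\label{lem:poly}
There is an absolute constant $c>0$ with the following property. Let $m/n\to\infty$ and $\log m=o(n)$. With probability tending to one, the symmetric convex hull of $m$ independent uniform points of $\{\pm1\}^n$ contains every $z$ with $\|z\|_\infty\le c$ and $\|z\|_2\le c\sqrt{\log(m/n)}$.
\end{lemma}

\begin{lemma}\label{lem:fisher}
Assume (A1)--(A3), and let $\|\beta\|_1,\|\beta'\|_1\le B$. The eigenvalues of $\Sigma(\beta)$ lie in $[a_1,a_2]:=[h_0c_1,h_1c_2]$, and $\|\Sigma(\beta)-\Sigma(\beta')\|\le Hc_2^{3/2}\|\beta-\beta'\|_2$.
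\end{lemma}
\begin{proof}
For a unit vector $v$ we have $c_1\le\E(x_1^Tv)^2\le c_2$, which gives the first claim. For the second, apply Cauchy--Schwarz to $|v^T\{\Sigma(\beta)-\Sigma(\beta')\}v|\le H\,\E[|x_1^T(\beta-\beta')|(x_1^Tv)^2]$.
\end{proof}

\section{Proof of Theorem \ref{thm:ci}}

\subsection{Coverage}
We have
\[
\wh\theta-u^T\beta^0=(N^{-1}X_I^Tw-u)^T\beta^0+N^{-1}w^T(z-X_I\beta^0).
\]
The first term is bounded in absolute value by the first term of \eqref{eq:lp}. This settles the case $w=0$, so assume $\tau\le1/2$. Condition on $X$, which fixes $w$. By homogeneity, it suffices to show that $|w^T(z-X_I\beta^0)|/N\le\kappa\tau$ with probability at least $1-\delta$ when $\|w\|_\infty=1$.

Put $d_i=x_i^T(\wh\beta-\beta^0)$ and $\varphi(t)=(h_0^2/H)\{1/\ddot b(t)-1/\ddot b(0)\}$. The function $\varphi$ is $1$-Lipschitz on $[-LB,LB]$, and we extend it by constants to $\R$. Taylor's formula gives
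\begin{equation}\label{eq:z}
z_i-x_i^T\beta^0=\frac{\xi_i}{\ddot b(0)}+\frac H{h_0^2}\,\xi_i\varphi(x_i^T\wh\beta)+R_i,\qquad|R_i|\le\frac{Hd_i^2}{2h_0}.
\end{equation}
Chernoff's bound with $t=\sqrt2\tau/\sigma\le1/\sigma$ shows that, outside an event of probability $(2p+2)e^{-N\tau^2}$,
\[
|w^T\xi|/N\le\sqrt2\sigma\tau\qquad\text{and}\qquad\|X_I^T\xi\|_\infty/N\le\sqrt2L\sigma\tau .
\]
Since $\beta^0$ is feasible in the definition of $\wh\beta$ and $\ddot b\ge h_0$, we have
$\frac{h_0}2\sum_id_i^2\le\sum_i\xi_id_i\le2B\|X_I^T\xi\|_\infty$. Hence $N^{-1}\sum_i|R_i|\le2\sqrt2HBL\sigma\tau/h_0^2$.

For the middle term of \eqref{eq:z}, let $Z=\sup_{\|\beta\|_1\le B}|\sum_iw_i\xi_i\varphi(x_i^T\beta)|$. Let $\xi'$ be an independent copy of $\xi$ and put $f_i=w_i(\xi_i-\xi_i')$. The $\xi_i$ are centered by (A2). So, by Jensen's inequality and symmetry, replacing $w_i\xi_i$ by $\epsilon_if_i$ does not decrease the exponential moments of $Z$. Given $f$, apply Lemma \ref{lem:contr} with $\varphi_i(t)=f_i\varphi(t/f_i)$ and $t_i=f_ix_i^T\beta$, omitting terms with $f_i=0$. For $0<t\le1/\sigma$ this yields
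\[
\E\exp\Bigl(\frac{tZ}{2BL}\Bigr)\le\E\exp\Bigl(\frac tL\Bigl\|\sum_i\epsilon_if_ix_i\Bigr\|_\infty\Bigr)\le2p\,e^{N\sigma^2t^2}.
\]
Taking $t=\tau/\sigma$ gives $\Prob(Z/N>4BL\sigma\tau)\le2pe^{-N\tau^2}$.

The three contributions add up to at most $\sigma\tau\{\sqrt2/h_0+(4+2\sqrt2)HBL/h_0^2\}\le\kappa\tau$. The total failure probability is at most $(4p+2)e^{-N\tau^2}\le\delta$. This proves (a).

\subsection{The radius}
If $\tau>1/2$, then $\rho=B\|u\|_\infty\le2B\|u\|_2\tau$. Let $\tau\le1/2$. H\"older's inequality and (A3) give
\[
\E|x_1^Tv|\ge\frac{\{\E(x_1^Tv)^2\}^{3/2}}{\{\E(x_1^Tv)^4\}^{1/2}}\ge c_3\|v\|_2,\qquad c_3=c_1^{3/2}/c_2 .
\]
So $x_1^Tv\mapsto u^Tv$ is a well-defined linear functional of norm at most $\|u\|_2/c_3$ on a subspace of $L^1$ of the law of $x_1$. By the Hahn--Banach theorem, there is a function $f$ with $|f|\le\|u\|_2/c_3$ and $\E[f(x_1)x_1]=u$. Take $w_i=f(x_i)$. By Hoeffding's inequality, $\|N^{-1}X_I^Tw-u\|_\infty\le\sqrt2L\tau\|u\|_2/c_3$ outside an event of probability $2pe^{-N\tau^2}\le\delta$. Substituting this $w$ into \eqref{eq:lp} proves (b) with $C_0=\max\{2B,(\sqrt2BL+\kappa)/c_3\}$. \qed

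\section{Proofs of Theorem \ref{thm:fdr} and Theorem \ref{thm:two}}
Condition on $X$ and on the responses outside $I_4$. This fixes $A$ and its groups, and (A2) still holds on $I_4$. If $A=\emptyset$, nothing is rejected, so let $A\ne\emptyset$; then $D>0$.

Step 4 uses at most $p2^g\le p^2$ intervals. By Theorem \ref{thm:ci}(a), all of them cover with probability at least $1-\delta$. On that event, the objective defining $\check\beta_G$ is at most $\rho_G$ at $\beta^0_G$, and hence also at $\check\beta_G$. Therefore $\|\check\beta_G-\beta^0_G\|_1=\max_ee^T(\check\beta_G-\beta^0_G)\le2\rho_G$, and
\begin{equation}\label{eq:l1}
\|\check\beta_A-\beta_A^0\|_1\le D .
\end{equation}
An index with $|\check\beta_j|\ge t$ and the wrong sign contributes at least $t$ to the left side. So there are at most $D/t$ such indices, for every $t>0$.

Suppose $t_0<\infty$. Then $t_0\ge D/(\alpha p)>0$. The count in \eqref{eq:t0} is nonincreasing in $t$, so the inequality there also holds at $t_0$. The number of errors is thus at most $D/t_0\le\alpha|\wh S|$. If $t_0=\infty$, there are no errors. Since $\FDP\le1$, the bound on $\FDR$ follows, and Theorem \ref{thm:fdr} is proved.

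For two samples, \eqref{eq:l1} holds for both with probability at least $1-\delta$. By the triangle inequality it then holds for the difference, and the same argument proves Theorem \ref{thm:two}. \qed

\section{Proof of Theorem \ref{thm:power}}
We show that $A$ has size $O(s_0)$ and contains most of $S$, and then that Step 4 loses only $o(s_0)$ signals.

\subsection{Constants and good events}
Write $s=s_0$ and $\Lambda=\log(p/s)$. In part (a), put $\Gamma=\Sigma$. With $a_1,a_2$ from Lemma \ref{lem:fisher}, define in this order
\begin{gather*}
a=\sqrt{\frac2{3a_2}},\quad\eta=\frac\eps{30},\quad M=\frac{4C_0}{\sqrt\eta},\quad K=\Bigl\lceil\frac{4M^2}{a^2}\Bigr\rceil,\quad\omega=\frac\eps{2K},\quad\psi=\frac{\eta aa_1}{4M\sqrt K},\\
q=\min\Bigl\{\frac1{2K},\Bigl(\frac{a\omega}{300M}\Bigr)^2\Bigr\},\quad\zeta_0=\min\{a/2,\,q\psi\},\quad\nu=\omega\psi/2 .
\end{gather*}
Throughout, $n$ is large and constants in $O(\cdot)$ may depend on these quantities and on $\zeta$. ``With high probability'' means with probability tending to one.

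Taking singletons in \eqref{eq:signal} gives $(\beta^0_j)^2\ge2\Lambda/(a_2n)$ for $j\in S$. Since $\Lambda\ge\log2$ and $\|\beta^0\|_1\le B$, we get $s=O(\sqrt n)$. As $n\le p$, this implies $\Lambda\ge\frac13\log p$. Consequently
\begin{equation}\label{eq:bmin}
\min_{j\in S}|\beta^0_j|\ge a\lambda,\qquad s\le B/(a\lambda)=o(\sqrt n),\qquad s\lambda^2\to0 .
\end{equation}

\emph{The fold $I_1$.} Here $\tau\le2\lambda/\sqrt\eta$. By Theorem \ref{thm:ci}, with probability at least $1-2/p$ all intervals in Step 1 cover and have length at most $M\lambda$. Then each $\wt\beta_j$ lies between $0$ and $\beta_j^0$, so no reset occurs, and $\Delta=\beta^0-\wt\beta$ satisfies
\[
\supp(\wt\beta)\cup\supp(\Delta)\subseteq S,\qquad\|\Delta\|_\infty\le M\lambda,\qquad\|\Delta\|_2\le M\sqrt s\lambda\to0 .
\]
From now on we condition on an outcome of $I_1$ in this event. All bounds are uniform over such outcomes.

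\emph{The fold $I_2$.} Put $\bar U=\E U=\int_0^1\Sigma(\wt\beta+t\Delta)\Delta\,dt$ and $\wt\Sigma=\E\wh\Sigma=\Sigma(\wt\beta)$. Lemma \ref{lem:fisher} gives
\begin{equation}\label{eq:mean}
\|\bar U\|_2=O(\sqrt s\lambda),\qquad\|\bar U-\Gamma\Delta\|_2=o(\sqrt s\lambda),\qquad\|\wt\Sigma-\Gamma\|\to0 .
\end{equation}
Let $\mathcal V$ be the set of $v\in\{0,\pm1\}^p$ supported in $S$. With high probability,
\begin{equation}\label{eq:gram}
\|\wh\Sigma-\Gamma\|_\infty=o(1),\qquad\max_{v\in\mathcal V}\|(\wh\Sigma-\wt\Sigma)v\|_\infty=o(1).
\end{equation}
The first bound follows from Hoeffding's inequality and \eqref{eq:mean}. For the second, the summands $\ddot b(x_i^T\wt\beta)x_{ij}x_i^Tv$ are bounded by $O(s)$ and have variance $O(s)$. Bernstein's inequality and a union bound over the $p3^s$ pairs $(j,v)$ give the bound $O(\sqrt\gamma+\gamma)$ with $\gamma=s(s+\log p)/n$. By \eqref{eq:bmin}, $\gamma\to0$.

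Let $\mathcal G$ and $\mathcal G^+$ join $j\ne l$ when $|\Gamma_{jl}|\ge\zeta$ and $|\Gamma_{jl}|\ge\zeta/4$, respectively. Under \eqref{eq:gram}, $\mathcal G\subseteq\wh{\mathcal G}\subseteq\mathcal G^+$. The degrees of $\mathcal G^+$ are at most $16\|\Gamma\|^2/\zeta^2=O(1)$. Let $\mathcal C^+\supseteq\mathcal C$ be the deterministic family of connected sets of $\mathcal G^+$ with $1$ to $K$ elements. Each index lies in $O(1)$ of them, so $|\mathcal C^+|=O(p)$.

\emph{The fold $I_3$.} The pairs $(F,\pi)$ are determined by $I_1$ and $I_2$. Their weights add up to at most $1+\sum_{k\ge1}(2p)^k(4p)^{-k}=2$, and each $F$ supports $3^{|F|}$ vectors $e$. By Theorem \ref{thm:ci}, with probability at least $1-4/p$,
\begin{equation}\label{eq:I3}
\text{every interval available in Step 3 covers and has radius at most }C_0\|e\|_2\tau,
\end{equation}
where $\tau$ corresponds to the level of that interval.

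\subsection{The size of the candidate set}
\begin{lemma}\label{lem:size}
With high probability, $|A|=O(s)$.
\end{lemma}
\begin{proof}
Under \eqref{eq:I3}, each set $J$ added in Step 3 has $\|\beta^0_J\|_1\ge\zeta\lambda|J|$. These sets are disjoint and avoid $\supp(\wt\beta)$, so $\beta^0_J=\Delta_J$. Hence $|A_2|\le s+\|\Delta\|_1/(\zeta\lambda)=O(s)$. As degrees are bounded, the $K$-neighborhood of $A_2$ also has size $O(s)$.

We turn to $A_1$. For $C\in\mathcal C^+$ define $|z|_C=\{n'z_C^T(\Sigma_{CC})^{-1}z_C\}^{1/2}$. For $1\le r\le2\sqrt p$ put $l_r=\log(p/r)\asymp\log p$. Note that $(1+\eta/3)^2<1+\eta$. So under \eqref{eq:gram}, $Q_j\ge\chi_r$ implies $|U|_C\ge(1+\eta/3)\sqrt{2l_r}$ for some $C\in\mathcal C^+$ containing $j$. For this $C$,
\[
\text{either}\quad|\bar U|_C\ge(\eta/6)\sqrt{2l_r}\qquad\text{or}\qquad|U-\bar U|_C\ge(1+\eta/6)\sqrt{2l_r}.
\]
By \eqref{eq:mean}, $\sum_{C\in\mathcal C^+}|\bar U|_C^2=O(s\log p)$. So only $O(s)$ sets satisfy the first alternative for some $r$.

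Now consider the second alternative. The ellipsoid $\{v:\supp(v)\subseteq C,\ v^T\Sigma v=1\}$ has a net of size $O(1)$ such that this alternative forces
\begin{equation}\label{eq:net}
\sqrt{n'}\,v^T(U-\bar U)\ge(1+\eta/8)\sqrt{2l_r}
\end{equation}
for some $v$ in the net. Let $Y=v^Tx_i\{y_i-\dot b(x_i^T\wt\beta)\}$ with $i\in I_2$. Since $|v^Tx_i|=O(1)$, $Y$ has a uniformly bounded exponential moment. By (A3), $\E Y^2=1+O(\|\Delta\|_2^2)$. Thus $\log\E e^{t(Y-\E Y)}\le(1+o(1))t^2/2$ uniformly for $t=O(\lambda)$. By Chernoff's bound, \eqref{eq:net} has probability at most
\[
\exp\{-(1-o(1))(1+\eta/8)^2l_r\}\le(r/p)^{1+\eta/4}.
\]

Let $T_r$ be the number of indices that lie in a set satisfying the second alternative. Then $\E T_r=O(rp^{-\eta/8})$. By Markov's inequality and a union bound, with high probability $T_r\le r/4$ for all powers of two $r\le2\sqrt p$. Since $T_r$ is nondecreasing, $T_r\le r/2$ for all $r\le\sqrt p$. If $\wh r$ exists, we obtain $\wh r\le|A_1|\le O(s)+\wh r/2$, and so $|A_1|=O(s)$.
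\end{proof}

\subsection{The candidate set contains most signals}
We work under \eqref{eq:gram} and \eqref{eq:I3}, and $A_2$ denotes the final set of Step 3. A \emph{component} is a connected component of the subgraph of $\mathcal G$ induced on $S$. It is \emph{small} if it has fewer than $K$ elements.

We use one observation twice. Let $(F,\pi)$ be a pair used in Step 3, let $\emptyset\ne J\subseteq(F\cap S)\setminus A_2$, and let $e$ be the sign vector of $\beta^0$ on $J$. Then the radius $\rho$ of its interval satisfies
\begin{equation}\label{eq:stop}
\rho>a\lambda|J|/4 .
\end{equation}
Otherwise the left endpoint would be at least $e^T\beta^0-2\rho\ge a\lambda|J|/2\ge\zeta\lambda|J|$, and Step 3 would not have stopped.

\begin{lemma}\label{lem:large}
If $j\in S\setminus A$, then the component of $j$ is small and disjoint from $A_2$.
\end{lemma}
\begin{proof}
By the definition of $A$, every $\mathcal G$-connected set of size at most $K$ that contains $j$ avoids $A_2$. So it suffices to show that the component is small. If it is not, it contains a connected set $J\ni j$ of size $K$, and $J\in\mathcal C$. The corresponding level is $3^{-K}/(p|\mathcal C|)$, so $\tau\le2\lambda/\sqrt\eta$. By \eqref{eq:I3}, $\rho\le M\sqrt K\lambda/2\le a\lambda K/4$. This contradicts \eqref{eq:stop}.
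\end{proof}

Different components interact only through small entries of $\Gamma$, but many small entries can add up and cancel a signal. Put $V_{jl}=\Gamma_{jl}$ if $j,l\in S$ lie in different components, and $V_{jl}=0$ otherwise. Thus $\|V\|_\infty<\zeta$. Define
\[
W=\{j\in S\setminus A_2:\ \text{the component of $j$ is small and }|(V\Delta)_j|\ge\psi M\lambda\}.
\]

\begin{lemma}\label{lem:W}
$|W|<\omega s$.
\end{lemma}
\begin{proof}
In part (b), \eqref{eq:weak} gives $\|V\Delta\|_1\le\nu sM\lambda$, so $|W|\le\nu s/\psi<\omega s$.

In part (a), suppose that $|W|\ge\omega s$. We find a vector $v$ with few nonzero entries such that $F(v)$ contains many elements of $W$. Hold the data fixed. Draw $v\in\mathcal V$ with independent coordinates such that
\[
\Prob(v_l=\pm1)=\frac q2\Bigl(1\pm\frac{\Delta_l}{M\lambda}\Bigr),\qquad l\in S .
\]
Then $\E v=q\Delta/(M\lambda)$ and $\E\|v\|_0=qs$.

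Fix $j\in W$, and let $Y=(Vv)_j$ have mean $\mu$ and variance $\varsigma^2$. We have $|\mu|\ge q\psi\ge\zeta$. Also, $Y-\mu$ is a sum of independent centered terms bounded by $2\zeta\le2|\mu|$. Hence $\E(Y-\mu)^4\le3\varsigma^4+4\mu^2\varsigma^2$, and
\[
\E Y^4\le8\mu^4+24\varsigma^4+32\mu^2\varsigma^2\le24(\E Y^2)^2 .
\]
The Paley--Zygmund inequality gives
\[
\Prob(|Y|\ge\zeta/2)\ge\Prob(Y^2\ge\E Y^2/4)\ge\frac9{16\cdot24}>\frac1{50}.
\]
The vector $v$ vanishes on the component of $j$ with probability at least $1-Kq\ge1/2$. This event is independent of $Y$, and on it $(\Gamma v)_j=Y$. So $\Prob(|(\Gamma v)_j|\ge\zeta/2)\ge1/100$.

Let $k(v)=|\{j\in W:|(\Gamma v)_j|\ge\zeta/2\}|$. We have shown that $\E\{k(v)-\omega\|v\|_0/(200q)\}\ge\omega s/200$. Since $k(v)\le s$, some $v\in\mathcal V$ satisfies
\[
k(v)\ge\omega s/200,\qquad0<\|v\|_0\le200qs/\omega .
\]
Fix this $v$. By \eqref{eq:mean}, $\|(\wt\Sigma-\Gamma)v\|_2=o(\sqrt s)$. Together with \eqref{eq:gram}, this shows that $|(\wh\Sigma v-\Gamma v)_j|\le\zeta/8$ for all but $o(s)$ indices $j\in[p]$. Therefore
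\[
|F(v)|\le64\|\Gamma v\|_2^2/\zeta^2+o(s)=O(s),
\]
and $J=F(v)\cap W$ has at least $\omega s/400$ elements.

The level attached to $F(v)$ is $(4p)^{-\|v\|_0}3^{-|F(v)|}/p$. Since $s\to\infty$ and $p\to\infty$,
\[
N\tau^2=\log(6p^2)+\|v\|_0\log(4p)+|F(v)|\log3\le\Bigl(\frac{200q}\omega+o(1)\Bigr)s\log p .
\]
Using $s\le400|J|/\omega$, we get $\tau\le300\lambda\sqrt{q|J|/\eta}\,/\omega$. By \eqref{eq:I3}, the sign vector on $J$ has radius
\[
\rho\le C_0\sqrt{|J|}\,\tau\le75M\sqrt q\,\lambda|J|/\omega\le a\lambda|J|/4 .
\]
This contradicts \eqref{eq:stop}.
\end{proof}

\begin{lemma}\label{lem:cover}
$|S\setminus A|\le\frac34\eps s+o_p(s)$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:large}, we need only consider small components disjoint from $A_2$. By Lemma \ref{lem:W}, those that meet $W$ contain at most $K\omega s=\eps s/2$ indices in total. Any other such component $C$ has $\Delta_C=\beta^0_C$, so
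\[
U_C=\Gamma_{CC}\beta_C^0+(V\Delta)_C+(U-\Gamma\Delta)_C,\qquad\|(V\Delta)_C\|_2\le\sqrt K\psi M\lambda .
\]
Since $\E\|(U-\bar U)_S\|_2^2=O(s/n)$, \eqref{eq:mean} gives $\|(U-\Gamma\Delta)_S\|_2^2=o_p(s\lambda^2)$. After discarding $o_p(s)$ further components, we therefore have
\[
\|U_C-\Gamma_{CC}\beta^0_C\|_2\le2\sqrt K\psi M\lambda=\eta aa_1\lambda/2 .
\]
The eigenvalues of $\Gamma$ are at least $a_1/2$, and $\|\beta^0_C\|_2\ge a\lambda$. The triangle inequality then gives
\[
U_C^T(\Gamma_{CC})^{-1}U_C\ge(1-\eta)^2(\beta_C^0)^T\Gamma_{CC}\beta^0_C .
\]
As $C\in\mathcal C$, \eqref{eq:gram} and \eqref{eq:signal} show that every $j\in C$ has
\[
Q_j\ge(1-o(1))(1-3\eta)(1-\eta)^2(2+\eps)\Lambda\ge2(1+2\eta)\Lambda .
\]
Let $J$ be the union of the remaining components and let $r=|J|\le s\le\sqrt p$. If $r<\eps s/4$, the lemma follows. Otherwise $\chi_r\le2(1+\eta)\{\Lambda+\log(4/\eps)\}\le2(1+2\eta)\Lambda$. Then $\wh r\ge r$ and $J\subseteq A_1$, and the lemma follows again.
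\end{proof}

\subsection{Completion of the proof}
The fold $I_4$ is independent of $A$, and its intervals have level $p^{-3}$. By Theorem \ref{thm:ci}, with probability at least $1-2/p$, \eqref{eq:l1} holds and $\rho_G=O(\sqrt{|G|}\lambda)$ for all groups. Cauchy--Schwarz and Lemma \ref{lem:size} then give, with high probability,
\[
D=O\bigl(\lambda\sqrt{|A|\lceil|A|/g\rceil}\bigr)=O\bigl(\lambda s\,(g^{-1/2}+s^{-1/2})\bigr)=o(\lambda s).
\]
Put $t=a\lambda/2$. By \eqref{eq:l1}, at least $|A\cap S|-D/t$ indices $j\in A\cap S$ have $|\check\beta_j-\beta_j^0|<t$. By \eqref{eq:bmin}, each of them has $|\check\beta_j|>t$ and the correct sign. If there are at least $D/(\alpha t)$ of them, then $t_0\le t$ and all are selected. In either case,
\[
|\wh S\setminus\wh S_{\rm err}|\ge|A\cap S|-(1+1/\alpha)D/t=|A\cap S|-o(s).
\]
By Lemma \ref{lem:cover}, the right side is at least $(1-\eps)s$ with high probability. This proves both parts of the theorem. \qed

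\subsection{Proof of Corollary \ref{cor:one}}
Let $\mathcal M_{n,k}$ be the class of models with sample size $n$ that satisfy (A1)--(A3), $s_*\le s_0\le p/2$, and \eqref{eq:signal} with $\eps=1/k$. Theorem \ref{thm:power} applies to every sequence of such models. So, with the tuning for $\eps=1/k$, the power is at least $1-2/k$ throughout $\mathcal M_{n,k}$ once $n\ge n_k$. We may take $n_k$ increasing. Use this tuning for $n_k\le n<n_{k+1}$. The classes $\mathcal M_{n,k}$ increase with $k$, and the claim follows. \qed

\section{Proofs of the lower bounds}

\subsection{Proof of Theorem \ref{thm:lower}}
Put $r=s_0/k$ and $\Lambda=\log(p/s_0)\to\infty$. Let $\mathcal A\subseteq[m]$ index the chosen vectors. If $|\wh S|\le s_0/(1-\alpha)$, let $\wh{\mathcal A}$ be the set of $i$ for which $\supp(v_i)$ meets $\wh S$. Otherwise let $\wh{\mathcal A}=\emptyset$. Since $\FDP\le\alpha$ implies $|\wh S|\le s_0/(1-\alpha)$,
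\[
\Pow\le\Prob(\FDP>\alpha)+\E|\wh{\mathcal A}\cap\mathcal A|/r .
\]
Generate $\mathcal A$ by drawing $r-1$ indices and then a last index $i$. The final term equals $\Prob(i\in\wh{\mathcal A})$. Condition on the first $r-1$ vectors, and call their sum $\beta'$. Let $P_0$ and $P_i$ be the laws of the data under $\beta'$ and $\beta^0=\beta'+v_i$.

Under $P_i$, the log-likelihood ratio $\log(dP_i/dP_0)$ is a sum of $n$ independent copies of
\[
\xi_1x_1^Tv_i+(x_1^Tv_i)^2\int_0^1(1-t)\,\ddot b\bigl(x_1^T(\beta^0-tv_i)\bigr)\,dt .
\]
All the $v_i$ have $\ell_2$ norm $O(\lambda)$, so $\|\beta^0-tv_i\|_2^2\le B\|\beta^0\|_\infty\to0$. By Lemma \ref{lem:fisher}, the sum has mean $(\frac12+o(1))\,n\,v_i^T\Sigma(0)v_i\le(1-\eps/2+o(1))\Lambda$. Its variance is $O(\Lambda)$. By Chebyshev's inequality, it exceeds $(1-\eps/4)\Lambda$ with probability $o(1)$, uniformly in $i$ and $\beta'$. Hence
\[
P_i(i\in\wh{\mathcal A})\le e^{(1-\eps/4)\Lambda}P_0(i\in\wh{\mathcal A})+o(1).
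\]
Average over the $m-r+1\asymp p$ possible values of $i$, and use $|\wh{\mathcal A}|\le s_0/(1-\alpha)$. This gives $\Prob(i\in\wh{\mathcal A})=O(e^{-\eps\Lambda/4})+o(1)=o(1)$, which proves the first bound. For the second, use $\Prob(\FDP>\alpha)\le\FDR/\alpha$ and let $\alpha\uparrow1$. \qed

\subsection{Proof of Proposition \ref{prop:few}}
We have $\|X\beta^0\|_\infty\le kC\lambda\to0$ and $\|X\beta^0\|_2\le kC\sqrt{\log p}$. Apply Lemma \ref{lem:poly} to the $m=p-s_0$ columns outside $S$, for which $\log(m/n)\ge\frac14\log p$. With probability tending to one, there is a vector $\beta'$ supported outside $S$ with $X\beta'=X\beta^0$ and $\|\beta'\|_1\le B_0:=2kC/c$.

Given such an $X$, the responses have the same law under $\beta^0$ and $\beta'$, and both vectors satisfy (A1). Their supports are disjoint, so every rejection is an error for at least one of them. If $\wh S\ne\emptyset$, one of the two values of $\FDP$ is therefore at least $1/2>\alpha$. By the assumed guarantee, this has conditional probability at most $2\delta$. \qed

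\end{document}
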